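# Sharp Limits on the Depth of Sign-Restricted Convexity Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much deeper a sign-restricted convexity cut can be than the best convex combination of the single-variable cuts from the same tableau. The sign restriction, due to Eckstein and Nediak, requires the interior of the generating set to avoid the outward orthants at the corners of the unit cube. Without it, no bound exists. Suppose that every variable involved is at distance at least $\phi$ from the integers. Consider sums of arbitrarily many concave terms, each depending on at most $k$ variables and each nonpositive on those orthants. For the cuts they generate, the supremum of the depth ratio over all dimensions and tableaux is exactly
$$1+\frac1\phi\sum_{i=0}^{k-1}(1-\phi)^{-i/k}.$$
For a single sign-restricted set in $k$ variables, the supremum is exactly $k$ at a half-integral vertex. For other $\phi$, we find it exactly when $k=2$, and in general up to an additive term independent of $k$. The same constants compare cuts after optimal Balas–Jeroslow strengthening with convex combinations of Gomory mixed-integer cuts. The result for sets rests on a new plank inequality that holds for every convex set.

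## 1 Introduction

This paper is concerned with the limits of depth optimization for convexity, or intersection, cuts. These cuts go back to Tuy [13], and were developed for integer programming by Balas [2] and Glover [10], among others. Eckstein and Nediak [9] proposed choosing the generating set or concave function so that the cut lies as far as possible from the current vertex.

They made this choice tractable in two ways. The first uses separable functions with breakpoints fixed at the vertex, and returns a convex combination of single-variable cuts. The second uses sets that depend on only two variables. To handle general integer variables and to strengthen coefficients, it imposes sign conditions on the facet normals.

Several improvements suggest themselves. One could free the breakpoints, use more variables in a set or in each term of a sum, and strengthen the coefficients optimally, a problem raised in [9, Remark 4.10]. We compute how much depth these improvements can gain together, as long as the sign conditions are kept.

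Our setting is the system formed by $p$ tableau rows of a mixed-integer program,
$$x=\bar x+\sum_{i=1}^N s_i\xi^{(i)},\qquad x\in\mathbb Z^p,\qquad s\ge0,\qquad s_i\in\mathbb Z\ \ (i\in I).\tag{1}$$
All coordinates of $\bar x$ are fractional, so after an integer translation $\bar x\in[\phi,1-\phi]^p$ for some $0<\phi\le\frac12$. As in the procedures of [9], a cut is written $\tau^\top s\ge1$ in the nonbasic variables. Its *depth* in a norm $\nu$ is $1/\nu^\circ(\tau)$, where $\nu^\circ$ is the polar norm.

Our measure of strength follows Goemans [11]. The closest earlier result is that of Basu, Bonami, Cornuéjols and Margot [6], who treat two rows. They show that the triangle with vertices $(0,0),(2,0),(0,2)$ improves on the split closure by a factor of at most 2, which is attained, while other two-row cuts improve on it by unbounded factors. Averkov, Basu and Paat [1] give criteria for such factors to be finite in any fixed dimension.

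Sign-restricted sets correspond to multi-branch split disjunctions [12] on single variables. Dash, Günlük and Molinaro [8] establish containment relations between multi-branch and other closures. Basu and Sankaranarayanan [7] compare cuts from generalized cross-polyhedra with Gomory cuts experimentally. We know of no earlier sharp bound for arbitrary sign-restricted sets in $k$ variables, or for sums of $k$-variable terms.

Section 2 defines the *gain* of a set and shows that it equals the worst-case depth ratio, with or without strengthening. Section 3 passes to coverings by planks. It recalls Ball's theorem [4] and proves a new inequality, using the sign-flipping idea of Bang [5] with a cubic potential. Section 4.1 determines the largest gain of a sum of $k$-variable terms, and Section 4.2 treats single sets. One consequence is that, over the tableau cone at a half-integral vertex, $k$ single-variable cuts achieve at least $1/k$ of the bound improvement from enumerating all $2^k$ branches. This fraction is best possible. Section 5 tabulates the constants.

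## 2 Sign-restricted sets and their gain

Call a closed convex set $X\subseteq\mathbb R^p$ *admissible* if its interior contains $\bar x$ and no integer point. Its convexity cut has coefficients $\tau^X_i=\psi_X(\xi^{(i)})$, where
$$\psi_X(\xi)=\inf\{\lambda>0:\bar x+\xi/\lambda\in X\}.$$
Let $Y=(\mathbb R\setminus(0,1))^p$. This is a union of $2^p$ closed orthants, one at each corner of the unit cube. We call an admissible set *sign-restricted* if its interior misses $Y$. The next lemma identifies this property with the conditions (55)–(58) of [9].

**Lemma 2.1.** *An admissible set is sign-restricted if and only if it is contained in a set*
$$\{x:d(y)^\top(x-y)\ge0\ \ \forall y\in\{0,1\}^p\},$$
*where $d(y)\ne0$, $d_j(y)\ge0$ when $y_j=0$, and $d_j(y)\le0$ when $y_j=1$.*

*Proof.* The sign conditions give $d(y)^\top(x-y)\le0$ on the orthant at $y$, so that orthant misses the interior. Conversely, separate the interior from the orthant at $y$. The separating linear form is bounded above on the orthant, which forces the stated signs. □

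A *$k$-variable set* is a sign-restricted set in which membership depends on at most $k$ coordinates. At each of its interior points, one of these coordinates lies in $(0,1)$.

A *$k$-separable function* is a finite sum $f=\sum_\ell f_\ell$ with $f(\bar x)>0$, in which each $f_\ell:\mathbb R^p\to\mathbb R$ is concave, depends on at most $k$ coordinates, and is nonpositive on $Y$. Different terms may share coordinates. By concavity, the interior of $X_f=\{x:f(x)\ge0\}$ is $\{x:f(x)>0\}$, so $X_f$ is sign-restricted.

**Example 2.2.** The *band* $X_j=\{x:0\le x_j\le1\}$ has the sublinear coefficient function
$$\eta_j(\xi)=\max\Big\{\frac{\xi_j}{1-\bar x_j},\ -\frac{\xi_j}{\bar x_j}\Big\}.$$
The functions (18) of [9],
$$f(x)=\sum_{j=1}^p\gamma_j\min\Big\{\frac{x_j}{\tilde x_j},\frac{1-x_j}{1-\tilde x_j}\Big\},\tag{2}$$
with $\tilde x\in(0,1)^p$ and $\gamma$ in the unit simplex $\Delta$, are 1-separable. The choice $\tilde x=\bar x$ made in [9] gives $f(x)=1-\gamma^\top\eta(x-\bar x)$ and the coefficients $\tau^\gamma_i=\gamma^\top\eta(\xi^{(i)})$. We call these cuts *averaged band cuts*.

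For $i\in I$, the optimal form of Balas–Jeroslow strengthening [3] replaces a coefficient $\psi(\xi^{(i)})$ by $\inf_{m\in\mathbb Z^p}\psi(\xi^{(i)}-m)$. It turns band cuts into Gomory mixed-integer cuts, and averaged band cuts into convex combinations of them.

Define the *gain* of a nonempty set $C\subseteq\mathbb R^p$ by
$$G(C)=\inf_{\gamma\in\Delta}\ \sup_{x\in C}\ \gamma^\top\eta(x-\bar x).\tag{3}$$
By continuity, $G(X)=G(\operatorname{int}X)$ for admissible $X$. Throughout the paper, random variables are defined on a finite probability space, and $E$ denotes expectation.

**Lemma 2.3.** *The infimum in (3) is attained, and*
$$G(C)=\sup_v\ \min_j\ E\,\eta_j(v-\bar x),$$
*where $v$ ranges over random points of $C$.*

*Proof.* Denote the right side by $R$. Averaging gives $G(C)\ge R$, so assume $R<\infty$. For each finite $V\subseteq C$, the minimax theorem shows that the compact set
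$$\{\gamma\in\Delta:\gamma^\top\eta(x-\bar x)\le R\ \ \forall x\in V\}$$
is nonempty. These sets have the finite intersection property, so they have a common point. □

**Proposition 2.4.** *Let $X$ be admissible, let $\nu=\|\cdot\|_t$ with $1\le t\le\infty$, and let $0\le R<\infty$. The inequality*
$$\min_{\gamma\in\Delta}\nu^\circ(\tau^\gamma)\le R\,\nu^\circ(\tau^X)\tag{4}$$
*holds for every system (1) with vertex $\bar x$ if and only if $G(X)\le R$. The same is true when the cuts on both sides are strengthened.*

*Proof.* See Appendix A. □

Thus $G(X)$ is the worst-case ratio between the depth of the cut from $X$ and that of the deepest averaged band cut. Our examples will be built with the following lemma.

**Lemma 2.5.** *If a compact convex set $C$ is covered by $X_1,\dots,X_p$, and $0<\theta<1$, then $\bar x+\theta(C-\bar x)$ lies in the interior of a sign-restricted set.*

*Proof.* Each band is convex and has $\bar x$ in its interior. Hence the bands cover $C'=\operatorname{conv}(C\cup\{\bar x\})$, and the compact convex set $\bar x+\theta(C'-\bar x)$ misses the closed set $Y$. Take a sufficiently small closed neighborhood of it. □

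**Example 2.6.** The sign restriction cannot be dropped from our bounds. For $\bar x=(\frac12,\frac12)$, the admissible set $\{x:0\le2x_1-x_2\le1\}$ contains the line through $\bar x$ with direction $(1,2)$. Its gain is infinite.

## 3 A geometric description: coverings by planks

A sign-restricted set is covered by the bands, so bounding its gain is a problem about coverings by *planks*, that is, regions between parallel hyperplanes. We need two inequalities for such coverings. The first is Ball's theorem, applied in the affine hull of the set covered.

**Proposition 3.1 (Ball [4]).** *Let a centrally symmetric compact convex set $Z$ be covered by finitely many planks $\{x:a_j\le\ell_j(x)\le b_j\}$, where each linear form $\ell_j$ is nonconstant on $Z$. Then*
$$\sum_j\frac{b_j-a_j}{\max_Z\ell_j-\min_Z\ell_j}\ge1.$$

The second requires no symmetry. Its proof uses a scalar inequality. For $w>0$, define the odd function
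$$\chi_w(\zeta)=\operatorname{sgn}(\zeta)\Big(w\delta^2-\tfrac23\delta^3\Big),\qquad\text{where }\delta=\min\{w,\sqrt{|\zeta|}\}.$$

**Lemma 3.2.** *If $u,u'\ge0$ and $\zeta=u'^2-u^2$, then*
$$\tfrac23(u'^3-u^3)+\chi_w(\zeta)\ \ge\ u\zeta+w|\zeta|-w^2u.$$

*Proof.* See Appendix B. □

**Proposition 3.3.** *Let $z_1,\dots,z_k$ be real random variables with $E|z_j|>0$ and $\sum_j1/E|z_j|\le r$, where $0<r<1$. Then there is a random variable $g$ such that*
$$|g-1|\le r\qquad\text{and}\qquad |E[gz_j]|\ge Eg\quad\text{for all }j.$$

*Proof.* Put
$$w_j=\frac1{E|z_j|},\qquad \zeta_j=w_j^2z_j,\qquad W=\sum_j|\zeta_j|,\qquad A=\frac12\Big(1+\frac Wr\Big).$$
Then $E|\zeta_j|=w_j$ and $EW\le r$. For each $\varepsilon\in\{-1,1\}^k$, define a random variable $u_\varepsilon\ge0$ by
$$u_\varepsilon^2=\frac14\Big(\frac Wr-r\Big)^2+\sum_j\max\{0,-\varepsilon_j\zeta_j\}.$$
The last sum lies between $0$ and $W$, so
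$$W/r-r\le2u_\varepsilon\le W/r+r.\tag{5}$$
Choose $\varepsilon$ to maximize
$$\Phi(\varepsilon)=E\Big[\tfrac23u_\varepsilon^3-Au_\varepsilon^2-\tfrac12\sum_j\varepsilon_j\chi_{w_j}(\zeta_j)\Big].$$
Write $u=u_\varepsilon$ and set $g=2(A-u)$. Then $|g-1|\le r$ by (5), and $EW\le r$ gives
$$Eg\le2(1-Eu).\tag{6}$$

Fix $j$, and obtain $\varepsilon'$ from $\varepsilon$ by reversing the $j$th sign. With $u'=u_{\varepsilon'}$ and $\zeta=\varepsilon_j\zeta_j$, we have $u'^2-u^2=\zeta$. Maximality, the oddness of $\chi_{w_j}$, and Lemma 3.2 give
$$\begin{aligned}0\ge\Phi(\varepsilon')-\Phi(\varepsilon)&=E\big[\tfrac23(u'^3-u^3)-A\zeta+\chi_{w_j}(\zeta)\big]\\&\ge E\big[(u-A)\zeta+w_j|\zeta|-w_j^2u\big]\\&=-\tfrac12E[g\zeta]+w_j^2(1-Eu).\end{aligned}$$
By (6), $E[g\zeta]\ge w_j^2Eg$. Since $\zeta=\varepsilon_jw_j^2z_j$, this says that $\varepsilon_jE[gz_j]\ge Eg$. □

**Corollary 3.4.** *Let a convex set $C$ be covered by finitely many planks $\{x:|z_j(x)|\le1\}$, with each $z_j$ affine. Then every random point $v$ of $C$ satisfies*
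$$\sum_j\frac1{E|z_j(v)|}\ge1,$$
*where $1/0=\infty$.*

*Proof.* Otherwise, Proposition 3.3 applies to the variables $\theta z_j(v)$ for some $\theta<1$ close to 1. The point $E[gv]/Eg$ then lies in $C$ and has $|z_j|\ge1/\theta>1$ for every $j$. □

Equality holds when the planks tile a segment and $v$ is uniform on its two endpoints.

We will apply Propositions 3.1 and 3.3 at every scale, and the next lemma combines the resulting inequalities. For $a\ge0$, define
$$q=(1+a)^{1/k},\qquad\Lambda_k(a)=\sum_{i=0}^{k-1}q^i,\qquad T_j=\frac1{\Lambda_k(a)}\sum_{i=0}^{j-1}q^i\quad(0\le j\le k).$$
Then $T_0=0$ and $T_k=1$. Since $a=(q-1)\Lambda_k(a)$, we also have
$$1+aT_j=q^j,\qquad T_j-T_{j-1}=\frac{1+aT_{j-1}}{\Lambda_k(a)}.\tag{7}$$

**Lemma 3.5.** *Let $M>0$. Suppose that at most $k$ pairs $(t_j,w_j)$ of nonnegative numbers satisfy $Mw_j\le1+at_j$ and*
$$\sum_{j:\,t_j\le t}w_j\ge t\qquad\text{for all }0<t<1.\tag{8}$$
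*Then $M\le\Lambda_k(a)$.*

*Proof.* Order the pairs by increasing $t_j$, and put $S_j=w_1+\dots+w_j$, with $S_0=0$. Letting $t\uparrow1$ in (8) shows that there is a first index $n$ with $S_n\ge1$.

For $j\le n$ we have $t_j\le S_{j-1}$, since otherwise (8) fails for $S_{j-1}<t<\min\{t_j,1\}$. Hence $S_j\le S_{j-1}+(1+aS_{j-1})/M$. If $M>\Lambda_k(a)$, induction using (7) gives $S_j<T_j$ for $1\le j\le n$. This contradicts $S_n\ge1\ge T_n$. □

## 4 Specialization to deepest convexity cuts

We now treat the two ways of generating a cut. In each case, the lower bound comes from a segment tiled by bands whose endpoints are given by the numbers $T_j$.

### 4.1 The largest gain via admissible functions

Let $\sigma_k(\phi)$ be the supremum of $G(X_f)$ over all $p$, all $\bar x\in[\phi,1-\phi]^p$, and all $k$-separable functions $f$.

**Proposition 4.1.** *For every $k\ge1$ and $0<\phi\le\frac12$,*
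$$\sigma_k(\phi)=1+\frac1\phi\sum_{i=0}^{k-1}(1-\phi)^{-i/k}.$$

*Proof.* Put $a=\phi/(1-\phi)$, so that the claimed value is $1+\Lambda_k(a)/\phi$.

*Upper bound.* Let $v$ be a random point of $\operatorname{int}X_f$, and let $R=\min_jE\eta_j(v-\bar x)$. By Lemma 2.3 it suffices to bound $R$, and we may assume $R>1$.

Since $Ef(v)>0$, some term $h=f_\ell$ has $Eh(v)>0$. Let $o$ be a value of $v$ at which $h$ is largest, and consider
$$Z=\{o+E[\lambda(v-o)]:\lambda\text{ a random variable with values in }[0,1]\}.$$
This set contains $o$. It is a sum of segments, so it is compact, convex and centrally symmetric. By concavity and the choice of $o$,
$$\begin{aligned}h\big(o+E[\lambda(v-o)]\big)&\ge h(o)-E\big[\lambda\,(h(o)-h(v))\big]\\&\ge h(o)-E[h(o)-h(v)]=Eh(v)>0.\end{aligned}$$
Because $h\le0$ on $Y$, the set $Z$ is covered by the at most $k$ bands corresponding to the coordinates of $h$. Discard any of these bands that miss $Z$.

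For $0\le t\le1$, let $Z_t=o+t(Z-o)\subseteq Z$. For each remaining band, let $t_j$ be the least $t$ for which $Z_t$ meets $X_j$. Put
$$D_j^\pm=E\max\{0,\pm(v_j-o_j)\},\qquad D_j=D_j^++D_j^-.$$
On $Z_t$, the coordinate $x_j$ ranges over $[o_j-tD_j^-,\,o_j+tD_j^+]$. We claim that
$$\phi(R-1)\le(1+at_j)D_j.\tag{9}$$

After the reflection $x_j\mapsto1-x_j$ if necessary, we have $o_j\le1$. Either $o_j\ge0$ or $o_j=-t_jD_j^+$. In both cases $\eta_j(o-\bar x)\le1+t_jD_j^+/\bar x_j$. Sublinearity gives
$$R\le\eta_j(o-\bar x)+E\eta_j(v-o)\le1+D_j^+\Big(\frac{t_j}{\bar x_j}+\frac1{1-\bar x_j}\Big)+\frac{D_j^-}{\bar x_j}.$$
The factor in parentheses is convex in $\bar x_j$, so its maximum on $[\phi,1-\phi]$ is at an endpoint. Since $t_j\le1$, that maximum is $t_j/(1-\phi)+1/\phi=(1+at_j)/\phi$. This quantity also bounds $1/\bar x_j$, which proves (9).

In particular, $D_j>0$. For $0<t<1$, the set $Z_t$ is covered by the bands with $t_j\le t$, so Proposition 3.1 gives
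$$\sum_{j:\,t_j\le t}\frac1{tD_j}\ge1.$$
Lemma 3.5, with $w_j=1/D_j$ and $M=\phi(R-1)$, now yields $R\le1+\Lambda_k(a)/\phi$.

*Lower bound.* Take every coordinate of $\bar x$ equal to $1-\phi$, and work first in $\mathbb R^k$. With $w_j=T_j-T_{j-1}$, define a line by
$$y_j(\lambda)=\frac{\lambda-T_{j-1}}{w_j},\qquad j=1,\dots,k.$$
The point $y(\lambda)$ lies in $X_j$ when $T_{j-1}\le\lambda\le T_j$, so the bands cover $y([0,1])$.

Fix $0<\theta<1$, and put $\hat y(\lambda)=\bar x+\theta(y(\lambda)-\bar x)$ and $o=\hat y(0)$. By Lemma 2.5, $\hat y([0,1])$ lies in the interior of a sign-restricted set $H\subseteq\mathbb R^k$. The function
$$h(x)=1-\inf\{\lambda>0:o+(x-o)/\lambda\in H\}$$
is finite and concave, and is positive exactly on $\operatorname{int}H$. Moreover, $h(\hat y(0))=1$ and $h(\hat y(n))\ge1-n$ for every integer $n\ge1$.

Now let $p=kn$. Divide the coordinates into $n$ blocks of size $k$, and let $f$ be the sum of one copy of $h$ on each block. Then $f$ is $k$-separable. Let $v$ equal $\hat y(n)$ in one uniformly chosen block and $\hat y(0)$ in the others. Since $f(v)\ge(1-n)+(n-1)=0$, this is a random point of $X_f$.

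For coordinate $j$ of any block, $T_j\le1$ and (7) give
$$\begin{aligned}E\eta_j(v-\bar x)&=\theta\Big[1+\Big(1-\frac1n\Big)\frac{T_{j-1}}{(1-\phi)w_j}+\frac1n\cdot\frac{n-T_j}{\phi w_j}\Big]\\&\ge\theta\Big[1+\Big(1-\frac1n\Big)\frac{1+aT_{j-1}}{\phi w_j}\Big]\\&=\theta\Big[1+\Big(1-\frac1n\Big)\frac{\Lambda_k(a)}\phi\Big].\end{aligned}$$
Apply Lemma 2.3, and let $n\to\infty$ and $\theta\uparrow1$. □

**Remark 4.2.** For $k=1$ we may take $H=[0,1]$, and $f$ is then a positive multiple of a function (2). The worst-case cost of fixing the breakpoints at $\bar x$, as in [9, (30)], is therefore exactly the factor $1+1/\phi$.

### 4.2 The largest gain via admissible sets

Let $\rho_k(\phi)$ be the supremum of $G(X)$ over all $p$, all $\bar x\in[\phi,1-\phi]^p$, and all $k$-variable sets $X$. Applying Ball's theorem to the set $Z$ above, with $o=\bar x$, gives $\rho_k(\phi)\le k/\phi$. At $\phi=\frac12$ this is twice the true value. Proposition 3.3 gives the correct leading constant for every $\phi$.

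**Proposition 4.3.** *Let $k\ge1$, $0<\phi\le\frac12$ and $\kappa=1-2\phi$. Then*
$$\frac{\Lambda_k(\kappa)-\kappa^2}{1-\kappa^2}\ \le\ \rho_k(\phi)\ \le\ \frac{\Lambda_k(\kappa)+3\kappa}{1-\kappa^2}.\tag{10}$$
*In particular, $\rho_k(\frac12)=k$. For $\phi<\frac12$,*
$$\lim_{k\to\infty}\frac{\rho_k(\phi)}k=\frac{1-2\phi}{4\phi(1-\phi)\ln(2-2\phi)}.$$

*Proof.* In the coordinates $z_j=2x_j-1$, the bands are $|z_j|\le1$ and the vertex satisfies $|\bar z_j|\le\kappa$. We also have
$$\eta_j(x-\bar x)=\frac{|z_j-\bar z_j|+\bar z_j(z_j-\bar z_j)}{1-\bar z_j^2}.\tag{11}$$

*Upper bound.* Let $v$ be a random point of $\operatorname{int}X$, and let $j$ range over the coordinates on which $X$ depends. Put
$$R=\min_jE\eta_j(v-\bar x),\qquad M=(1-\kappa^2)R-3\kappa.$$
By Lemma 2.3 it suffices to show that $M\le\Lambda_k(\kappa)$, so assume $M>0$.

Write $z_j=2v_j-1$, $L_j=E|z_j|$ and $\mu_j=|Ez_j|\le L_j$. By (11),
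$$(1-\kappa^2)R\le L_j+\kappa\mu_j+\kappa.$$
Hence $L_j>0$. Set $t_j=\max\{0,(\mu_j-2)/L_j\}$. Then $\mu_j\le t_jL_j+2$, and consequently
$$M\le(1+\kappa t_j)L_j.$$

Suppose that $\sum_{j:\,t_j\le r}1/L_j<r$ for some $0<r<1$. Apply Proposition 3.3 to the variables $z_j$ with $t_j\le r$, taking $g=1$ if there are none. We obtain $g$ with $|g-1|\le r$ and $|E[gz_j]|\ge Eg$ for those indices. For every other index,
$$|E[gz_j]|\ge\mu_j-rL_j>2>Eg.$$
The point $E[gv]/Eg$ therefore lies in $\operatorname{int}X$, although none of the coordinates on which $X$ depends lies in $(0,1)$. This is impossible. Thus (8) holds with $w_j=1/L_j$, and Lemma 3.5 gives $M\le\Lambda_k(\kappa)$.

*Lower bound.* Take $p=k$ and $\bar z_j=\kappa$ for all $j$. Use the numbers $T_i$ for $a=\kappa$, and put $T_{-i}=-T_i$. The $k$ intervals
$$[T_{i-1},T_{i+1}],\qquad i=-k+1,\,-k+3,\,\dots,\,k-1,$$
tile $[-1,1]$. The center $c$ and half-length $w$ of each satisfy
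$$1+\kappa|c|\ge\Lambda_k(\kappa)\,w.\tag{12}$$
For $i=0$ both sides equal 1. For $i\ge1$, by (7), the left side is $(q^{i-1}+q^{i+1})/2$ and the right side is $(q^{i-1}+q^i)/2$. Negative $i$ follow by symmetry.

Number the intervals $j=1,\dots,k$. Define a line $y(\lambda)$ by $z_j=\pm(\lambda-c_j)/w_j$, choosing the sign so that $z_j=|c_j|/w_j$ at $\lambda=0$. The bands cover $y([-1,1])$.

Let $v$ be uniform on $\{y(-1),y(1)\}$. Then $z_j$ takes the two values $(|c_j|\pm1)/w_j$, one at least $1$ and the other at most $-1$. By (11) and (12),
$$E\eta_j(v-\bar x)=\frac{(1+\kappa|c_j|)/w_j-\kappa^2}{1-\kappa^2}\ge\frac{\Lambda_k(\kappa)-\kappa^2}{1-\kappa^2}.$$
Lemmas 2.3 and 2.5, with $\theta\uparrow1$, complete the proof of (10).

Finally, $\Lambda_k(0)=k$, while for $\kappa>0$ the Riemann sum $\Lambda_k(\kappa)/k$ tends to $\kappa/\ln(1+\kappa)$. □

The same constant compares cutting with branching. Let $p=k$, write $x(s)=\bar x+\sum_is_i\xi^{(i)}$, and assume that each row has a nonzero coefficient. For reduced costs $\bar c\ge0$, put
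$$\begin{aligned}\beta_{\rm cut}&=\min\Big\{\bar c^\top s:s\ge0,\ \sum_i\eta_j(\xi^{(i)})s_i\ge1\ \ \forall j\Big\},\\ \beta_{\rm branch}&=\min\{\bar c^\top s:s\ge0,\ x(s)\in Y\}.\end{aligned}$$
Both problems are feasible, since a large generic $s$ gives $x(s)\in Y$. Their values are the bound improvements over the tableau cone from the $k$ band cuts and from complete branching on the $k$ variables.

**Corollary 4.4.** *We have $\beta_{\rm branch}\le\rho_k(\phi)\beta_{\rm cut}$, and no smaller factor is valid for all such data. For $\phi=\frac12$ the factor is $k$.*

*Proof.* Assume $\beta=\beta_{\rm branch}>0$. The points $x(s)$ with $s\ge0$ and $\bar c^\top s<\beta$ miss $Y$, so the closed bands cover the convex set
$$C=\{x(s):s\ge0,\ \bar c^\top s\le\beta\}.$$
Applying Lemma 2.5 to convex hulls of finite subsets of $C$, and using Lemma 2.3, gives $G(C)\le\rho_k(\phi)$. An optimal $\gamma$ in (3) thus satisfies $\beta\,\gamma^\top\eta(\xi^{(i)})\le\rho_k(\phi)\bar c_i$ for every $i$. This includes the case $\bar c_i=0$, in which the whole edge lies in $C$. Multiplying by the components of an optimal $s$ for $\beta_{\rm cut}$ and summing proves the inequality.

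For sharpness, take a random point $v$ of a $k$-variable set with $R=\min_jE\eta_j(v-\bar x)$ close to $\rho_k(\phi)$. Let it have values $v^{(i)}$ with probabilities $\pi_i$. Set $\xi^{(i)}=v^{(i)}-\bar x$ and $\bar c_i=1$. Then $\beta_{\rm branch}\ge1$, while $s_i=\pi_i/R$ shows that $\beta_{\rm cut}\le1/R$. □

For the variable pairs of [9, Section 4.2], a direct argument gives the exact answer at every vertex. At $(\frac12,\frac12)$, the extremal set is the triangle analyzed in [6].

**Proposition 4.5.** *Let $p=2$ and $\phi_j=\min\{\bar x_j,1-\bar x_j\}$. The largest gain of a sign-restricted set is*
$$1+\frac1{2\sqrt{\phi_1\phi_2}}.$$

*Proof.* Let $e_j$ be the supremum over $x\in X$ of the distance from $x_j$ to $[0,1]$. If some $e_j=0$, then $G(X)\le1$. Assume that both are positive.

We first show that $e_1e_2\le1$. After reflections, consider $x,x'\in X$ with $x_1=1+b$ and $x'_2=1+b'$, where $b,b'>0$. Since the bands cover $X$, we have $x_2,x_1'\ge0$. If $bb'>1$, some $\lambda\in(0,1)$ satisfies both $\lambda(1+b)>1$ and $(1-\lambda)(1+b')>1$. Then $\lambda x+(1-\lambda)x'$ lies in neither band, a contradiction. Hence both $e_j$ are finite and $e_1e_2\le1$.

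Choose $\gamma_j$ proportional to $\phi_j/e_j$. At any point of $X$, each $\eta_j(x-\bar x)$ is at most $1+e_j/\phi_j$, and at most one of them exceeds 1. Therefore
$$G(X)\le1+\frac1{\phi_1/e_1+\phi_2/e_2}\le1+\frac1{2\sqrt{\phi_1\phi_2}}.$$

For equality, reflect so that $\bar x_j=1-\phi_j$, and put $e=\sqrt{\phi_1/\phi_2}$. The triangle with vertices $(0,0)$, $(1+e,0)$ and $(0,1+1/e)$ has its hypotenuse through $(1,1)$, and is sign-restricted. If $v$ is uniform on the last two vertices, then $E\eta_j(v-\bar x)=1+1/(2\sqrt{\phi_1\phi_2})$ for both $j$. □

## 5 Numerical values

Table 1 evaluates the formulas of Section 4. Its last row corresponds to the fractionality threshold used in the experiments of [9].

| $\phi$ | Free breakpoints, $\sigma_1$ | One pair, $\rho_2$ | Sums of pairs, $\sigma_2$ | $\lim\rho_k/k$ | $\lim\sigma_k/k$ |
|---|---|---|---|---|---|
| 0.50 | 3 | 2 | 5.83 | 1.00 | 2.89 |
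| 0.25 | 5 | 3 | 9.62 | 1.64 | 4.63 |
| 0.10 | 11 | 6 | 21.54 | 3.78 | 10.55 |
| 0.05 | 21 | 11 | 41.52 | 7.38 | 20.52 |

Table 1: Worst-case depth ratios of sign-restricted cuts to the deepest averaged band cut

The procedure of [9] examines pairs near $(\frac12,\frac12)$ first. At that point, a sign-restricted pair cut is at most twice as deep as the best convex combination of the two Gomory cuts, even after optimal Balas–Jeroslow strengthening. Adding any number of pair terms on half-integral variables raises the limit only to $3+2\sqrt2$.

These are worst-case statements about one tableau, and the baseline consists of the cuts from its individual rows rather than the full split closure. The bounds do not cover the binary pair cuts of [9] that violate the sign conditions; Example 2.6 shows that no bound could. For $k\ge3$ and $\phi<\frac12$, we have not determined the exact position of $\rho_k(\phi)$ in the interval (10).

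## A Proof of Proposition 2.4

Suppose $G(X)\le R$, and let $\gamma$ attain (3). By homogeneity, $\gamma^\top\eta(\xi)\le R\psi_X(\xi)$ for every $\xi$. The inequality persists when both sides are minimized over integer translates of $\xi$. Thus $0\le\tau^\gamma\le R\tau^X$ componentwise, with or without strengthening, and (4) follows.

Suppose instead that $G(X)>R$. Lemma 2.3 gives a random point $v$ of $X$ with $E\eta_j(v-\bar x)>R$ for every $j$. Perturbing its probabilities to rational values, we may assume that it is uniform on a list $v^{(1)},\dots,v^{(N)}$, with repetitions allowed.

Put $\xi^{(i)}=\delta(v^{(i)}-\bar x)$, where $\delta>0$ is small enough that every $\bar x+\xi^{(i)}$ lies in $(0,1)^p$. All band coefficients are then below 1. A nonzero integer shift of the relevant coordinate makes such a coefficient exceed 1, so strengthening leaves $\tau^\gamma$ unchanged.

Every component of $\tau^X$ is at most $\delta$, while the average component of each $\tau^\gamma$ exceeds $\delta R$. Since $\nu^\circ$ is convex, monotone on nonnegative vectors, and invariant under permutations,
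$$\min_{\gamma\in\Delta}\nu^\circ(\tau^\gamma)>\delta R\,\nu^\circ(\mathbf 1)\ge R\,\nu^\circ(\tau^X).$$
Thus (4) fails. □

The strict inequality survives the addition of sufficiently short continuous edges in the positive and negative coordinate directions. The extremal systems can therefore be taken to be feasible.

## B Proof of Lemma 3.2

Let $D=\frac23(u'^3-u^3)-u\zeta$. For $\lambda\ge-u$, the arithmetic–geometric mean inequality gives
$$\tfrac23u'^3\ge(u+\lambda)u'^2-\tfrac13(u+\lambda)^3.$$
Substituting $u'^2=u^2+\zeta$ and expanding, we obtain
$$D\ge\lambda\zeta-u\lambda^2-\tfrac13\lambda^3.\tag{13}$$
Since either $\delta=w$ or $\delta^2=|\zeta|$, we also have
$$\delta|\zeta|=w|\zeta|-(w-\delta)\delta^2.\tag{14}$$

If $\zeta\ge0$, take $\lambda=\delta$. Then (13) and (14) give
$$D+\chi_w(\zeta)\ge w|\zeta|-u\delta^2\ge w|\zeta|-w^2u.$$

If $\zeta<0$, then $u\ge\sqrt{|\zeta|}\ge\delta$, so we may take $\lambda=-\delta$. Now (13) and (14) give
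$$\begin{aligned}D+\chi_w(\zeta)-w|\zeta|+w^2u&\ge(w^2-\delta^2)u-2(w-\delta)\delta^2\\&\ge(w^2-\delta^2)\delta-2(w-\delta)\delta^2\\&=\delta(w-\delta)^2\ge0.\end{aligned}$$
This proves the inequality in both cases. □
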